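# The Label Cost of Uniform Bands for Distributional Treatment Effects with a Rank-Accurate Judge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many human ratings a uniform confidence band for a distributional treatment effect requires when an automated judge scores every unit. The setting is a two-arm randomized experiment with an arbitrarily large scored pool. The judge is restricted only by a bound $\kappa$ on its discordance, which for continuous ratings is one minus the average within-arm Kendall's $\tau$. As $\kappa\to0$, a whole-line band of half-width $\varepsilon\le\kappa$, at a fixed confidence level, has minimax label cost

$$
(1+o(1))\,\frac{\phi^2}{4}\cdot\frac{\kappa\log^2(1/\kappa)}{\varepsilon^2},\qquad \phi=\frac{1+\sqrt5}{2}.
$$

The lower bound covers every estimator and every sequential labeling rule. Two waves of labels come arbitrarily close to this constant without knowledge of $\kappa$, and their band has finite-sample coverage for every judge. We also find the exact constant for ordinal outcomes with a growing number of categories. If the labeled sample is chosen before any rating is seen, the cost is instead of order $\sqrt\kappa/\varepsilon^2$.

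## 1 Introduction

Randomized comparisons of language models often combine two measurements. An automated judge scores every response, and human raters assess a few. The judge is commonly validated by its rank agreement with the raters, since the two scales need not match. An evaluator must then decide how many human ratings to buy and which responses to have rated.

Hirata, Byambadalai, Oka and Yasui (2026) use such data to estimate the *distributional treatment effect* (DTE), the difference between the two distribution functions of the human rating. They construct uniform bands and prove semiparametric efficiency at any finite set of thresholds. Their theory holds the labeling probabilities fixed. They note that it leaves open how much labeled data a reliable band needs.

Efficiency for a given design does not answer that question. A design that suits one threshold may neglect another, and the width of a band depends on how many thresholds fluctuate independently. A DTE has a further feature: one arm's estimation error can stay constant over a range of thresholds in which the other arm's error changes many times.

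We determine how far DTE bands can be improved, in the worst case over accurate judges, when both the design and the estimator are free. For half-width $\varepsilon\le\kappa$ and small discordance $\kappa$, prespecified designs cost order $\sqrt\kappa/\varepsilon^2$ labels. A second wave reduces this to order $\kappa\log^2(1/\kappa)/\varepsilon^2$, and further waves cannot improve even the leading constant. The least favorable example nests the judge's errors in one arm inside its errors in the other. This nesting produces the golden ratio.

## 2 Related Work

**Surrogate-assisted inference and adaptive labeling.** Prediction-powered inference (Angelopoulos et al., 2023) and surrogate-assisted estimation (Kallus and Mao, 2025) correct predictions with a labeled subsample. Hirata et al. (2026) and Wang (2026) treat distributional targets. Our estimator has the same augmented form, with a rank threshold as the prediction.

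Learned allocations in the tradition of Neyman (1934) are studied by Yu, Zhai and Sra (2019), Zrnic and Candès (2024), Kluger and Bates (2026), and Gao et al. (2026). Kim (2026) derives sample sizes from the judge–human correlation, and Dorner, Nastl and Hardt (2024) bound the savings from a weak judge. These design results concern means or finite-dimensional parameters. We know of no earlier minimax label cost for uniform DTE bands under a rank-agreement constraint.

**Estimation from imperfect rankings.** Ranked-set sampling uses inexpensive rankings to estimate a distribution function (Stokes and Sager, 1988). Walenz et al. (2019) use a classifier's ordering and a pilot sample to design strata for counting. Xu et al. (2020) study regression with a ranking of bounded Kendall distance, whose square root enters their risk bound.

Our proofs borrow two classical ideas. One is the inequality between rank displacement and inversions of Diaconis and Graham (1977). The other is the hierarchical maximum in Derrida's (1985) generalized random energy model. Here the hierarchy is not given: it is chosen adversarially against a sequential design.

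## 3 Observation Model and Estimand

Let $S$ be a real-valued judge score and $Y$ the primary outcome. For finite $J$, the outcome takes values in $\{0,\dots,J\}$ and the threshold set is $\mathcal Y=\{0,\dots,J-1\}$. We write $J=\infty$ for an unrestricted real outcome with $\mathcal Y=\mathbb R$. The target is

$$
\Delta(y)=F_1(y)-F_0(y),\qquad F_w(y)=P\{Y(w)\le y\},\qquad y\in\mathcal Y.
$$

**Assumption 1 (Randomized experiment with a scored pool).** The two arms are independent samples of $n$ i.i.d. pairs $(S,Y)$, with law $P_w$ in arm $w$ and outcome distribution function $F_w$. All scores are observed.

**Assumption 2 (Label acquisition).** A procedure with budget $m$ reveals at most $m$ outcomes and reports an estimate $\widehat\Delta$. Each choice may depend on all scores, the outcomes already revealed, and independent randomization.

A procedure is *prespecified* if its choices do not depend on outcomes. Drawing label indicators from a fixed rule $\rho(W,S)$, as in Hirata et al. (2026), is a choice of this kind.

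For independent pairs $(S,Y)$ and $(S',Y')$ from $P_w$, define

$$
\kappa_w=P\{(S-S')(Y-Y')<0\}+\tfrac12P\{S=S',\,Y\ne Y'\}.
$$

Let $\mathcal P(\kappa,J)$ contain all pairs of laws with $\kappa_0+\kappa_1\le\kappa$. With continuous marginals, $\kappa_0+\kappa_1=1-(\tau_0+\tau_1)/2$, where $\tau_w$ is Kendall's coefficient in arm $w$. No calibration or smoothness is assumed.

Fix $\alpha\in(0,1/2)$. The *label cost* $m^*(\varepsilon,\kappa,J)$ is the smallest budget for which some pool size $n$ and some procedure satisfy

$$
\inf_{P\in\mathcal P(\kappa,J)}P\Big\{\sup_{y\in\mathcal Y}|\widehat\Delta(y)-\Delta(y)|\le\varepsilon\Big\}\ge1-\alpha .
$$

Define $m^{\rm pre}$ in the same way for prespecified procedures.

A band of varying width can be replaced by its midpoint, so the lower bounds also apply to studentized bands with half-width at most $\varepsilon$ everywhere. Allowing covariates changes neither cost: the upper bounds ignore them, and the lower bounds take them to be constant.

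## 4 Two-Wave Rank-Augmented Estimation

Within each arm, index units by increasing score, breaking ties at random. We suppress the arm index when possible. For a cut $k\in\{0,\dots,n\}$, define

$$
A_k(y)=\tfrac1n\#\{i>k:Y_i\le y\},\qquad B_k(y)=\tfrac1n\#\{i\le k:Y_i>y\},
$$

$$
c_k=\sup_{y\in\mathcal Y}\min\{A_k(y),B_k(y)\}.
$$

Thus $c_k$ measures how much of the pool is misordered across position $k$. The design labels the unit at that position with probability roughly proportional to $c_k$, plus a small floor.

The algorithm has a slack parameter $\eta\in(0,1/10]$. Put $\beta=\alpha/6$ and $\chi=\log(3200/\beta)$. For $r\in(0,1/\phi]$, write $s=s(r)=r/(1-r^2)$, so that $r<s\le1$. The universal constant $C_0$ is specified in Appendix A.1.

> **Algorithm 1: A uniform DTE band from two waves of labels**
>
> **Input:** the scores, half-width $\varepsilon$, level $1-\alpha$, slack $\eta$, and $J$.
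>
> 1. In each arm, label $m_0=\lceil C_0\eta^{-2}\varepsilon^{-1}\log\frac1{\varepsilon\beta}\rceil$ units drawn uniformly with replacement. Replace pool frequencies by pilot frequencies to obtain $\widehat A_k,\widehat B_k,\widehat c_k$.
> 2. In each arm set
> $$u_k=\max_{0\le l\le n}\Big\{\frac{\widehat c_l+\eta\varepsilon}{1-\eta}-\frac{2|k-l|}{n}\Big\}.$$
> Then set $\widehat\kappa=\max\{\varepsilon,\frac2n\sum_w\sum_{k=0}^nu_{wk}\}$, $\gamma=\eta\widehat\kappa$, and $d_k=u_k+\gamma$.
> 3. Split $\{0,\dots,n\}$ into consecutive *cells*, starting at $0$. A cell $I$ with first element $k_I$ has level $t_I=d_{k_I}$ and $\lceil nt_I/4\rceil$ elements; the last cell may be truncated. Let $I(y)$ be the cell containing $\widehat k(y)=\max\{k:\widehat B_k(y)\le\widehat A_k(y)\}$.
> 4. Put $\Lambda=3+\log\{16/(\eta^2\widehat\kappa)\}$ and
> $$\Gamma=\min_{0<r\le1/\phi}\Big\{\frac\chi r+(r+s)\Lambda+\Big(\frac1s-s\Big)\min(\log J,\Lambda)\Big\},$$
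> $$\zeta=\frac{\Gamma}{(1-\eta)\varepsilon},\qquad\lambda=\frac{\zeta^2}2+\frac{\zeta}{3\gamma}.$$
> Draw independent $R_i\sim\operatorname{Bernoulli}(\rho_i)$ for all units, with $\rho_i=\min(1,\lambda d_i/n)$. Label those with $R_i=1$.
> 5. In each arm compute
> $$\widehat F_w(y)=\frac{k_{I(y)}}n+\frac1n\sum_{i=1}^n\frac{R_i}{\rho_i}\big(\mathbf 1\{Y_i\le y\}-\mathbf 1\{i\le k_{I(y)}\}\big).$$
>
> **Output:** the band $\widehat\Delta\pm\varepsilon$, where $\widehat\Delta=\widehat F_1-\widehat F_0$.

The pilot determines both the allocation and the size of the second wave. The algorithm does not use $\kappa$.

## 5 Uniform Inference and Label Cost

**Theorem 1 (Finite-sample uniform coverage).** *Suppose Assumption 1 holds, $0<\varepsilon\le1/4$, $1\le J\le\infty$, and $n\ge4(\eta\varepsilon)^{-2}\log(1/\beta)$. For every pair of laws, the band of Algorithm 1 covers $\Delta$ on all of $\mathcal Y$ with probability at least $1-\alpha$.*

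A poor judge can therefore increase the number of labels requested, but it cannot invalidate the band. To state the cost, define for $\theta\in(0,1]$

$$
g(\theta)=\max_{a,b\ge0,\ a+b\le\theta}\Big\{\sqrt{a(1-a)}+\sqrt{b(1-a-b)}\Big\}.\tag{1}
$$

Lemma 1 shows that $g(\theta)=\phi/2$ exactly when $\theta\ge\theta_*:=(15-\sqrt5)/20\approx0.638$.

**Theorem 2 (Exact minimax label cost).** *Fix $\alpha$, and work under Assumptions 1–2. Let $\kappa\to0$ with $0<\varepsilon\le\kappa$, and let $J\to\infty$ at any rate or $J=\infty$. Put $L=\log(1/\kappa)$ and $\theta=\min(1,\log J/L)$. Then*

$$
m^*(\varepsilon,\kappa,J)=(1+o(1))\,m_\circ,\qquad m_\circ=g(\theta)^2\,\frac{\kappa L^2}{\varepsilon^2}.
$$

*More precisely:*

*(a) Fix $\eta$ and take $n$ as in Theorem 1. For every law in $\mathcal P(\kappa,J)$, with probability at least $1-\alpha$, Algorithm 1 covers $\Delta$ and uses at most $(1+C\eta+o(1))m_\circ$ labels. Here $C$ is universal and the $o(1)$ is uniform over the class.*

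*(b) For fixed $c<1$, the worst-case coverage of every procedure with budget $c\,m_\circ$ tends to zero, whatever the pool size. For $J=\infty$, this remains true over laws with continuous marginals.*

**Continuous and ordinal outcomes.** For whole-line bands, the constant is $g(1)^2=\phi^2/4\approx0.6545$. An ordinal scale with at least $\kappa^{-\theta_*}$ cutpoints is already as costly as a continuous one. At the other extreme, $g(\theta)^2\sim2\theta$ as $\theta\to0$. Hence the cost is asymptotic to $2\kappa L\log J/\varepsilon^2$ when $J\to\infty$ and $\log J=o(L)$.

**Theorem 3 (Cost of prespecified labeling).** *Under Assumptions 1–2, there are positive constants $c_\alpha,C_\alpha$ such that, for all $0<\varepsilon\le\kappa\le1/256$ and $1\le J\le\infty$,*

$$
c_\alpha\frac{\sqrt\kappa}{\varepsilon^2}\le m^{\rm pre}(\varepsilon,\kappa,J)\le C_\alpha\frac{\sqrt\kappa}{\varepsilon^2}.
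$$

*Uniform random labeling attains the upper bound.*

**Isolating the contribution of the design.** The lower bound in Theorem 3 allows every estimator, including an efficient one. In the worst case, oversampling particular scores without outcome information therefore gains at most a constant over uniform labeling. For whole-line bands, learning the design gains a factor of exact order $\kappa^{-1/2}/\log^2(1/\kappa)$.

## 6 A Least Favorable Example

Work in the setting of Theorem 2 and fix $\eta\in(0,1/10]$. Let $(a,b)$ be the maximizer of (1) given in Lemma 1. Define

$$
J_0=\lfloor e^{aL}\rfloor,\qquad J_1=\lfloor e^{bL}\rfloor,\qquad N_0=J_0,\qquad N_1=J_0J_1\le J.
$$

**Nested blocks.** Scores are uniform on $(0,1)$. In arm $w$, divide this interval into $N_w$ equal blocks. Each block has a low and a high outcome:

- In block $i$ of arm 0, they are $(i-1)J_1$ and $iJ_1$.
- In block $k$ of arm 1, they are $k-1$ and $k$.

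Block $i$ of arm 0 is the *parent* of the arm-1 blocks with $(i-1)J_1<k\le iJ_1$. A parent and its $J_1$ children form a *group*.

**Inverse-square errors.** Put

$$
\ell_w=\tfrac12\log\frac1{\kappa N_w},\qquad G_w=\sqrt{2\ell_w\log J_w},\qquad G=G_0+G_1,
$$

$$
\omega_w=\frac{G_w}G,\qquad x_w^2=\frac{(1-\eta)\omega_w\kappa}{4N_w\ell_w},\qquad T_w=2N_wLx_w.
$$

Each block of arm $w$ has its own parameter $\vartheta\in[-T_w,T_w]$. Let $z$ be the score minus the block's center, and let $\nu_\vartheta(z)$ be the probability of the low outcome. On the zone $Lx_w\le|z|\le(2N_wL^2)^{-1}$, set

$$
\operatorname{logit}\nu_\vartheta(z)=2\operatorname{sign}(z)\log\sigma(z)+\frac{\vartheta}{\sigma(z)},\qquad\sigma(z)=\frac{x_w}{|z|}.\tag{2}
$$

Elsewhere set $\nu_\vartheta(z)=\mathbf 1\{z<0\}$.

**Interpretation.** A unit in the zone contradicts its side of the center with probability about $x_w^2/z^2$. Under the tilt (2), every such unit carries nearly the same information about $\vartheta$, so a design cannot find a better place to label within a block. The largest DTE error combines an extreme parent with an extreme child of that same parent. These contributions are the two square roots in (1). Appendix A.4 gives the proof.

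## 7 Discussion and Limitations

Rank agreement determines the worst-case label cost of a DTE band to first order, provided the judge is accurate and the band is narrow. Reaching that cost requires some outcomes to be seen before the remaining labels are allocated. One pilot wave suffices.

The exact constant is asymptotic, and the lower-order terms decay only logarithmically. Algorithm 1 is conservative, and we make no empirical claim for it at moderate $\kappa$. Theorem 2 does not determine the cost for $\varepsilon>\kappa$ or the constant for a fixed number of categories. It concerns a hard budget, and a budget imposed only in expectation could have a different constant. Particular judges may need fewer labels than the worst case.

**AI use statement.** This paper, including its proofs, was written by an AI system.

## Appendix A: Proofs

### A.1 Standard inequalities and the variational constant

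We use three standard tools.

**Relative approximation** (Li, Long and Srinivasan, 2001; Har-Peled and Sharir, 2011). Consider a class of sets of VC dimension $V$, and let $\varepsilon\le1/4$. An i.i.d. sample of size $C\eta^{-2}\varepsilon^{-1}\{V\log(1/\varepsilon)+\log(1/\beta)\}$, with $C$ universal, satisfies

$$
|\widehat P(H)-P(H)|\le\eta\max\{P(H),\varepsilon\}
$$

for all sets $H$ in the class, with probability at least $1-\beta$. The sets defining $A_k(y)$ and $B_k(y)$ are planar quadrants and have bounded VC dimension. Choose $C_0$ so that this result applies to the pilot.

**The DKW inequality** (Massart, 1990). An empirical distribution function satisfies $P(\|F_n-F\|_\infty>z)\le2e^{-2nz^2}$.

**A maximal Bernstein inequality.** Let $U_j$ be the partial sums of finitely many independent centered variables, bounded in absolute value by $b_0$ and with total variance at most $v$. For $0\le z<3/b_0$,

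$$
\mathbb E\exp\big(z\max_jU_j\big)\le4\exp\Big\{\frac{z^2v}{2(1-zb_0/3)}\Big\}.\tag{3}
$$

This is Doob's $L^2$ inequality for the submartingale $e^{zU_j/2}$, followed by Bernstein's moment bound.

**Lemma 1.** *For every $\theta\in(0,1]$ there is $r\in(0,1/\phi]$ such that, with $s=s(r)$,*

$$
2g(\theta)=r+s+\theta(1/s-s).
$$

*The maximum in (1) is attained at $a=r^2/(1+r^2)$ and $b=(1-a)s^2/(1+s^2)$. These satisfy $a+b=\min(\theta,\theta_*)$ and $a\le b\le4a/3$. Moreover, $g(\theta)=\phi/2$ if and only if $\theta\ge\theta_*$.*

*Proof.* As $r$ increases to $1/\phi$, the quantity $a+b=1-\{(1+r^2)(1+s^2)\}^{-1}$ increases continuously from $0$ to $\theta_*$. Choose $r$ so that it equals $\min(\theta,\theta_*)$.

Since $1/r-r=1/s$, the arithmetic–geometric mean inequality gives, for every feasible $(a',b')$,

$$
\begin{aligned}
2\sqrt{a'(1-a')}+2\sqrt{b'(1-a'-b')}
&\le\frac{a'}r+r(1-a')+\frac{b'}s+s(1-a'-b')\\
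&=r+s+(a'+b')(1/s-s).
\end{aligned}
$$

Equality holds exactly at $(a,b)$. The last expression is at most $r+s+\theta(1/s-s)$. It equals this bound at $(a,b)$, because either $a+b=\theta$ or $s=1$.

With $r=1/\phi$ and $s=1$, the last expression is the constant $\phi$. Its equality point is feasible exactly when $\theta\ge\theta_*$. Finally, $b/a=(1-r^2+r^4)^{-1}\in[1,4/3]$. ∎

In the setting of Theorem 2, it follows that

$$
g(\theta)\ge r,\qquad r^2L\ge aL\to\infty.\tag{4}
$$

### A.2 Uniform coverage

We prove Theorem 1. The bound on $n$ implies $n\gamma\ge n\eta\varepsilon\ge8$.

**Step 1: the pilot.** With probability at least $1-2\beta$, in both arms and for all $k,y$,

$$
|\widehat A_k(y)-A_k(y)|\le\eta\{A_k(y)+\varepsilon\},
$$

and likewise for $B$. Call this event $\mathcal E$. Through Step 5, condition on the full pool and on a pilot in $\mathcal E$.

The difference $\widehat B_k(y)-\widehat A_k(y)$ is nondecreasing in $k$ and nonincreasing in $y$. Hence $\widehat k(y)$ is nondecreasing. Also $\widehat B_k(y)\le\widehat c_k$ for $k\le\widehat k(y)$, and $\widehat A_k(y)\le\widehat c_k$ for $k>\widehat k(y)$. On $\mathcal E$ this gives

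$$
B_k(y)\le u_k\quad(k\le\widehat k(y)),\qquad A_k(y)\le u_k\quad(k>\widehat k(y)).\tag{5}
$$

By construction, $|d_k-d_l|\le2|k-l|/n$ and

$$
\frac1n\sum_w\sum_{k=0}^nd_{wk}\le(\tfrac12+3\eta)\widehat\kappa\le\widehat\kappa.\tag{6}
$$

Since $\widehat c_k\le1/2$, we also have $u_k\le0.6$, $\widehat\kappa\le3$, and $d_k\le1$.

**Step 2: counting cells.** Within distance $nt_I/4$ of $k_I$, we have $d_k\ge t_I/2$. Every cell except the last in its arm therefore satisfies $t_I^2/8\le n^{-1}\sum_{k\in I}d_k$.

For the last cell, at least $nt_I/4$ integers of $[0,n]$ lie within that distance of $k_I$. The same bound then holds with the sum taken over the whole arm. Summing over both arms and using (6),

$$
\sum_It_I^2\le16\widehat\kappa.\tag{7}
$$

Call a cell *active* if it equals $I(y)$ for some $y\in\mathcal Y$. Define

$$
e_I=\min\{\log(16\widehat\kappa/t_I^2),\ \log J\}.
$$

By (7) and $t_I\ge\gamma$, we have $0\le e_I\le\min(\log J,\Lambda)$. For finite $J$ there are at most $2J$ active cells. Thus, for every $J$,

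$$
\sum_{I\text{ active}}\exp(-e_I)\le3.\tag{8}
$$

**Step 3: variance within a cell.** Fix an active cell $I$, and write $k=k_I$ and $t=t_I$. For $y$ with $I(y)=I$, let

$$
M^-(y)=\{i\le k:Y_i>y\},\qquad M^+(y)=\{i>k:Y_i\le y\}.
$$

The $j$th smallest element $i$ of $M^-(y)$ has $B_i(y)=j/n$, so (5) gives $d_i\ge\gamma+j/n$. Also $|M^-(y)|/n=B_k(y)\le t-\gamma$. Hence

$$
\frac1n\sum_{i\in M^-(y)}\frac1{d_i}\le\int_0^{t-\gamma}\frac{dz}{\gamma+z}=\log\frac t\gamma.\tag{9}
$$

For $M^+(y)$, let $k'=k+\lceil nt/4\rceil>\widehat k(y)$. Since $nt\ge8$, we have $k'-k\le3nt/8$. Indices in $(k,k']$ have $d_i\ge t/4$ and contribute at most $3/2$ to the analogous sum.

If $k'<n$, then $d_{k'}\le2t$. By (5), at most $n(2t-\gamma)$ elements of $M^+(y)$ exceed $k'$. The $j$th largest of them has $A_i(y)=(j-1)/n$, so $d_i\ge\gamma+(j-1)/n$. Therefore

$$
\frac1n\sum_{i\in M^+(y)}\frac1{d_i}\le\frac32+\frac1{n\gamma}+\log\frac{2t}\gamma\le3+\log\frac t\gamma.\tag{10}
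$$

The right sides of (9) and (10) sum to $\Lambda-\log(16\widehat\kappa/t^2)\le\Lambda-e_I$. We have also shown

$$
|M^-(y)|\le nt,\qquad|M^+(y)|\le3nt.\tag{11}
$$

**Step 4: the supremum within a cell.** Let $F_{n,w}$ be the empirical distribution function of all outcomes in arm $w$, and put $\xi_i=(R_i/\rho_i-1)/n$. Then

$$
\widehat F_w(y)-F_{n,w}(y)=\sum_{i\in M^+(y)}\xi_i-\sum_{i\in M^-(y)}\xi_i.
$$

Let $Z_I$ be the supremum of its absolute value over $\{y:I(y)=I\}$.

Within a cell, each of the families $M^+(y)$ and $M^-(y)$ is nested. The two sums are therefore partial-sum processes. They involve disjoint sets of units, so they are independent. Applying (3) to both processes and both signs gives

$$
\mathbb Ee^{zZ_I}\le32\exp\Big\{\frac{z^2v_I}{2(1-zb_0/3)}\Big\},\tag{12}
$$

where $b_0$ bounds $|\xi_i|$ and $v_I$ is the sum of the two largest variances.

We have $|\xi_i|\le1/(\lambda\gamma)$ and $\operatorname{Var}\xi_i\le1/(n\lambda d_i)$; when $\rho_i=1$, the variable is zero. Step 3 gives $v_I\le(\Lambda-e_I)/\lambda$. Since $2\lambda-2\zeta/(3\gamma)=\zeta^2$,

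$$
\mathbb Ee^{q\zeta Z_I}\le32\exp\{q^2(\Lambda-e_I)\},\qquad0\le q\le1.\tag{13}
$$

**Step 5: combining the arms.** Consider the pairs of cells, one from each arm, that occur at a common threshold. Write each pair as $(I,I')$ with $e_I\le e_{I'}$.

Both cell indices are nondecreasing in $y$. Each successive pair therefore contains a cell that belongs to no earlier pair. Charging the pair to that cell and using (8),

$$
\sum_{(I,I')}\exp(-e_{I'})\le3.
$$

Let $r$ attain the minimum defining $\Gamma$. Consider the following inequalities, for all active cells and all pairs:

$$
r\zeta Z_I\le\chi+e_I+r^2(\Lambda-e_I),\tag{14}
$$

$$
r\zeta Z_I+s\zeta Z_{I'}\le\chi+e_{I'}+r^2(\Lambda-e_I)+s^2(\Lambda-e_{I'}).\tag{15}
$$

By (13), Markov's inequality, and independence of the second-wave draws across arms, one of them fails with probability at most $3(32+32^2)e^{-\chi}\le\beta$.

Multiply (15) by $1/s$, multiply (14) by $1/r-1/s>0$, and add:

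$$
\zeta(Z_I+Z_{I'})\le\frac\chi r+(r+s)\Lambda+\Big(\frac1r-r-\frac1s\Big)e_I+\Big(\frac1s-s\Big)e_{I'}.
$$

The coefficient of $e_I$ is zero, so the right side is at most $\Gamma$. Thus

$$
\sup_{y\in\mathcal Y}|\widehat\Delta(y)-\{F_{n,1}(y)-F_{n,0}(y)\}|\le(1-\eta)\varepsilon.
$$

**Step 6: from the pool to the population.** By the DKW inequality, $\|F_{n,w}-F_w\|_\infty\le\eta\varepsilon/2$ in both arms, except with probability $4\beta^2\le\beta$. The band therefore fails with probability at most $4\beta\le\alpha$. ∎

### A.3 The number of labels

We prove Theorem 2(a).

**Step 1: misordered mass and inversions.** In one arm, let $\mathrm{Inv}=\#\{i<j:Y_i>Y_j\}$. Let $\pi(i)$ be the rank of $Y_i$, with ties broken by index, and put

$$
H_k=\#\{i\le k:\pi(i)>k\}=\#\{i>k:\pi(i)\le k\}.
$$

If at least $k$ outcomes are at most $y$, then $nB_k(y)\le H_k$. Otherwise $nA_k(y)\le H_k$. So $nc_k\le H_k$.

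At least $\pi(i)-i$ later units have outcomes strictly below $Y_i$. As in Diaconis and Graham (1977),

$$
n\sum_kc_k\le\sum_kH_k=\sum_i(\pi(i)-i)_+\le\mathrm{Inv}.\tag{16}
$$

The statistic $\kappa_n=2(\mathrm{Inv}_0+\mathrm{Inv}_1)/n^2$ has mean at most $\kappa$. Changing one unit, including its tie-breaker, changes it by at most $2/n$. The bounded-differences inequality gives

$$
P(\kappa_n>\kappa+\eta\varepsilon)\le e^{-n\eta^2\varepsilon^2/4}\le\beta.
$$

**Step 2: the estimated discordance.** On $\mathcal E$, the sequence $\{(1+\eta)c_k+2\eta\varepsilon\}/(1-\eta)$ dominates $(\widehat c_k+\eta\varepsilon)/(1-\eta)$. It is $(2/n)$-Lipschitz because $c_k$ is $(1/n)$-Lipschitz. It therefore dominates $u_k$.

Suppose also that $\kappa_n\le\kappa+\eta\varepsilon$. By (16) and $\varepsilon\le\kappa$,

$$
\widehat\kappa\le\frac{(1+\eta)^2+9\eta}{1-\eta}\,\kappa\le(1+14\eta)\kappa=:\bar\kappa.\tag{17}
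$$

**Step 3: the size of each wave.** By (6) and $\gamma\zeta\ge\eta\Gamma$, the conditional mean size of the second wave is at most

$$
(1+6\eta)\frac{\widehat\kappa\,\Gamma^2}{4(1-\eta)^2\varepsilon^2}\Big(1+\frac2{3\eta\Gamma}\Big).
$$

On (17), $\Gamma\ge2\sqrt{\chi\Lambda}\to\infty$ uniformly.

Both $\Gamma/\Lambda$ and $\widehat\kappa\Lambda^2$ are nondecreasing functions of $\widehat\kappa$, the latter because $\Lambda\ge2$. We may therefore bound $\widehat\kappa\Gamma^2$ by its value at $\bar\kappa$, where $\Lambda=L+O(1)$. Inserting the $r$ of Lemma 1 and using (4), the corresponding $\Gamma$ satisfies

$$
\Gamma\le\chi/r+(2+o(1))g(\theta)L=(2+o(1))g(\theta)L.
$$

The conditional mean is thus at most a deterministic $M=(1+C\eta+o(1))m_\circ$. By Chebyshev's inequality, the realized size exceeds $M+\sqrt{M/\beta}=(1+o(1))M$ with probability at most $\beta$.

The pilot uses $O(\varepsilon^{-1}\log(1/\varepsilon))=O(\kappa L/\varepsilon^2)$ labels. This is $o(m_\circ)$ by (4).

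Together with Appendix A.2, the exceptional probabilities sum to at most $6\beta=\alpha$. This proves (a). Stopping the algorithm if it would exceed the stated budget, and then letting $\eta\downarrow0$, gives $\limsup m^*/m_\circ\le1$. ∎

### A.4 The sequential lower bound

We prove Theorem 2(b) using the example of Section 6. The following lemma is a Hölder change-of-measure bound.

**Lemma 2.** *Let $\vartheta$ have a positive, twice differentiable density $f$ on $[-T,T]$, with median $\mu$ and $(\log f)''\ge-K$. Suppose $P(|\vartheta|>T-D)\le1/4$. For $0\le v\le D$ and $0<\eta\le1/2$, both $P(\vartheta\ge\mu+v)$ and $P(\vartheta\le\mu-v)$ are at least*

$$
4^{-1/\eta}\exp\Big\{-\frac{Kv^2}{2(1-\eta)}\Big\}.
$$

*Proof.* Put $v'=\eta v/(1-\eta)\le D$. For $|z|\le T-D$, convexity of $\log f(z)+Kz^2/2$ gives

$$
f(z)\le f(z+v)^\eta f(z-v')^{1-\eta}\exp\Big\{\frac{\eta Kv^2}{2(1-\eta)}\Big\}.
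$$

Integrate over $\{z\ge\mu,\ |z|\le T-D\}$, which has probability at least $1/4$. By Hölder's inequality, the integral of the first two factors is at most $P(\vartheta\ge\mu+v)^\eta$. Rearranging proves the first bound, and reflection proves the second. ∎

All asymptotic statements below are uniform in the block parameters, the pool size, and the procedure.

**Step 1: properties of the example.** Lemma 1 and (4) give $J_0,J_1\to\infty$, $L/6\le\ell_w\le L/2$, and $G=(1+o(1))g(\theta)L$. They also show that $\omega_0$ and $\omega_1$ are bounded away from zero. The logarithm of the ratio of the zone's outer and inner radii is $\ell_w+O(\log L)$.

Call a high outcome at $z<0$, or a low outcome at $z>0$, an *error*, and let $q(z)$ be its probability. On the zone, $\sigma\le1/L$ and $|\vartheta|/\sigma\le1/L$. The error odds are $\sigma^2e^{\pm\vartheta/\sigma}$. Hence $q$ and $\nu_\vartheta(1-\nu_\vartheta)$ both equal $(1+o(1))\sigma^2$ and are at most $e^{1/L}\sigma^2$.

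*Discordance.* Only pairs in the same block can be discordant. If they lie on the same side of its center, the more distant unit must be an error. If they lie on opposite sides, both must be errors. Since $\int q=O(x_w/L)$,

$$
\kappa_w\le2N_w\Big\{\int|z|q(z)\,dz+\Big(\int q\Big)^2\Big\}=(1+o(1))\,4N_wx_w^2\ell_w.
$$

This is eventually at most $\omega_w\kappa$. Every parameter choice then gives a law in $\mathcal P(\kappa,J)$.

*Sensitivity.* Let $Q_w(\vartheta)=\int\nu_\vartheta(z)\,dz$ over one block. Eventually,

$$
Q_w'(\vartheta)=\int_{\rm zone}\frac{\nu_\vartheta(1-\nu_\vartheta)}\sigma\,dz=(2+o(1))x_w\ell_w\ge h_w:=(1-\eta)\sqrt{\frac{\omega_w\kappa\ell_w}{N_w}}.\tag{18}
$$

For child $k$ of parent $i$,

$$
\Delta(k-1)=\frac{k-1}{N_1}-\frac{i-1}{N_0}+Q_1(\vartheta_{1k})-Q_0(\vartheta_{0i}).\tag{19}
$$

Set $D_w=2\varepsilon/h_w$. Since $h_wT_w\asymp\kappa L$ and $\varepsilon\le\kappa$, we have $D_w/T_w=O(1/L)$.

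*Curvature.* On the zone, a label's log-likelihood has second derivative $-\nu_\vartheta(1-\nu_\vartheta)/\sigma^2\ge-e^{1/L}$, whatever its outcome. Other labels do not depend on $\vartheta$.

**Step 2: the posterior.** Give the block parameters independent uniform priors. Condition on the transcript, including all scores and the procedure's randomization.

The score law does not depend on the parameters, and each labeling decision is a function of the earlier transcript. The likelihood is therefore proportional to the product of the likelihoods of the distinct revealed outcomes. The parameters remain independent under the posterior. A block with $N$ labels has a posterior density satisfying $(\log f)''\ge-e^{1/L}N$.

Call a block *interior* if its posterior probability of $|\vartheta|>T_w-D_w$ is at most $1/4$. That posterior probability has mean $D_w/T_w$, so a block is not interior with probability $O(1/L)$.

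Call a group *regular* if its parent is interior and at most $\eta J_1/2$ of its children are not. By two applications of Markov's inequality, with probability $1-o(1)$ at most $\eta J_0/2$ groups are irregular. Fix such a transcript.

**Step 3: groups with few labels.** Suppose the budget is at most

$$
m=(1-\eta)^7\kappa G^2/\varepsilon^2.
$$

At least $\eta J_0$ groups received at most $\bar m=m/\{(1-\eta)J_0\}$ labels. At least $\eta J_0/2$ of these are regular. Fix one.

Write the number of labels in its parent as $p_0\bar m$, and put $p_1=1-p_0$. At least $\eta J_1$ children received at most $p_1\bar m/\{(1-\eta)J_1\}$ labels each. Retain the interior ones, of which there are at least $\eta J_1/2$.

With $m'=e^{1/L}m/(1-\eta)^2$, Lemma 2 applies to the parent and to each retained child with $K_w=p_wm'/N_w$. Put

$$
v_w=\min\Big\{D_w,\ (1-\eta)\sqrt{2\log J_w/K_w}\Big\},
$$

with $v_w=D_w$ if $K_w=0$. Each of these parameters lies at least $v_w$ above its posterior median with posterior probability at least

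$$
\delta_w=4^{-1/\eta}J_w^{\eta-1}.
$$

The same holds below the median.

We claim that eventually

$$
h_0v_0+h_1v_1>\varepsilon.\tag{20}
$$

This is immediate if either $v_w$ equals $D_w$. Otherwise, Jensen's inequality gives

$$
\begin{aligned}
h_0v_0+h_1v_1&=(1-\eta)^2G\sqrt{\frac\kappa{m'}}\sum_w\omega_w\Big(\frac{p_w}{\omega_w}\Big)^{-1/2}\\
&\ge(1-\eta)^2G\sqrt{\frac\kappa{m'}}=\frac{e^{-1/(2L)}}{\sqrt{1-\eta}}\,\varepsilon>\varepsilon.
\end{aligned}
$$

Thus (20) holds however the procedure divides the group's labels between the arms.

**Step 4: some threshold is missed.** For each retained child $k$, compare $\widehat\Delta(k-1)$ with the value of (19) at the posterior medians. At least $\eta J_1/4$ of these estimates lie weakly on the same side of their comparison values. Suppose they lie below; the other case is symmetric.

By (18)–(20), the band fails if the parent lies at least $v_0$ below its median and one of these children lies at least $v_1$ above its median. This event has posterior probability at least

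$$
\delta_0\big(1-e^{-\eta J_1\delta_1/4}\big)\ge\delta_0/2
$$

eventually, since $J_1\delta_1\to\infty$.

These events are independent across groups under the posterior. The posterior coverage is therefore at most $\exp(-\eta J_0\delta_0/4)$, which tends to zero. Coverage averaged over the prior tends to zero, and so does worst-case coverage.

Given $c<1$, choose $\eta$ with $(1-\eta)^7>c$. This proves the first assertion of (b), and hence $\liminf m^*/m_\circ\ge1$.

**Step 5: continuous marginals.** For $J=\infty$, replace $Y$ by $Y+S$. Since $Y$ is an integer and $0<S<1$, the new outcome has a continuous distribution and the same discordant pairs. Its labels carry the same information, and its DTE at $k$ equals the old DTE at $k-1$. The bound carries over. ∎

### A.5 Prespecified labeling

We prove Theorem 3.

**Step 1: lower bound.** Let scores be uniform on $(0,1)$ in both arms, and set $Y=0$ in arm 0. Divide the score range into intervals of length $h=1/\lceil\kappa^{-1/2}\rceil\in[\sqrt\kappa/2,\sqrt\kappa]$.

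The joint law of the scores and the labeled set does not depend on the outcome law. Some interval therefore receives at most $mh$ arm-1 labels in expectation. Define two laws for arm 1 by setting $Y=0$ to its left, $Y=1$ to its right, and $Y\sim\operatorname{Bernoulli}(1/2\pm2\varepsilon/h)$ inside it. Here $2\varepsilon/h\le1/4$.

Both laws have discordance at most $h^2\le\kappa$, and their values of $\Delta(0)$ differ by $4\varepsilon$. Bounding each label's Kullback–Leibler divergence by its chi-square divergence, the transcripts satisfy

$$
\mathrm{KL}\le mh\,\frac{(4\varepsilon/h)^2}{3/16}\le\frac{86\,m\varepsilon^2}h.
$$

A valid band forces total variation at least $1-2\alpha$. Pinsker's inequality gives $m\ge(1-2\alpha)^2\sqrt\kappa/(86\varepsilon^2)$.

**Step 2: upper bound.** Run Algorithm 1 with $\eta=1/10$ and $n$ as in Theorem 1. Replace its second-wave probabilities by $\rho_i=\min(1,\lambda/n)$, where $\lambda=C_1\sqrt\kappa/\varepsilon^2$. Both waves can now be drawn in advance.

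Condition on $\mathcal E$ and (17). By (11), inequality (12) holds with $b_0=1/\lambda$ and $v_I\le4t_I/\lambda$. Take $z=\lambda\varepsilon/(40t_I)$. Since $t_I\ge\varepsilon/10$, we have $zb_0\le1/4$, and the exponent in (12) is at most $z\varepsilon/10$. Thus

$$
P(Z_I>0.4\varepsilon)\le32\exp\Big(-\frac{\lambda\varepsilon^2}{200t_I}\Big)\le\frac{64\cdot200^2\,t_I^2}{C_1^2\kappa},
$$

using $e^{-x}\le2/x^2$. By (7) and (17), these probabilities sum to at most $\beta$ once $C_1$ is large enough in terms of $\alpha$.

Adding the two arms and the DKW error gives a total error of at most $0.9\varepsilon$. Except with probability $\beta$, the number of labels is at most

$$
2m_0+2\lambda+\sqrt{2\lambda/\beta}=O_\alpha(\sqrt\kappa/\varepsilon^2).
$$

Truncate at this budget. The exceptional probabilities again sum to at most $6\beta=\alpha$. ∎
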